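# On the order of convergence of the nonstationary iterated Tikhonov method with non-quadratic penalties

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the *nonstationary iterated Tikhonov* (nIT) method with Bregman distance penalties, for linear ill-posed equations with a Banach parameter space and a Hilbert data space. For the quadratic penalty, its order of convergence tends to one as the source condition is strengthened. We show that this property fails for $L^p$ penalties, $p\neq2$, and for the $L^2+TV$ penalty.

First, we prove that range-relaxed multipliers and the discrepancy principle give the rate $\delta^{2\nu/(2\nu+1)}$ under source conditions of order $1/2\le\nu\le1$. This needs a linearizability assumption, which covers $L^p$ penalties, bounded kernels, and solutions bounded away from zero and infinity.

Second, for the $m$-th power of the Green operator on $(0,1)$, we construct problems satisfying source conditions of every order and determine their exact worst-case order. It is $(8m+5)/(12m+5)$ for $L^p$ and $(4m+1)/(8m+1)$ for $L^2+TV$. The lower bounds hold for all stopping rules and all multiplier sequences whose first term stays in a fixed compact subset of $(0,\infty)$. Thus Hölder source conditions guarantee no order above $2/3$ and $1/2$, respectively. In the $TV$ example, a single Tikhonov step with an a priori parameter attains order $2/3$, so iterating lowers the order.

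## 1. Introduction

This article concerns the accuracy of nIT methods for the ill-posed equation

$$Ax=y,\qquad \|y^\delta-y\|\le\delta. \tag{1}$$

Here $A$ is a bounded linear operator from a Banach space $X$ to a Hilbert space $Y$, and only the noisy data $y^\delta$ are available. Given a convex penalty $f$, a subgradient $\xi_0\in\partial f(x_0)$ and *Lagrange multipliers* $\lambda_k>0$, the method computes

$$x_k^\delta=\arg\min_x\ \tfrac{\lambda_k}{2}\|Ax-y^\delta\|^2+D_{\xi_{k-1}^\delta}f(x,x_{k-1}^\delta),\qquad \xi_k^\delta=\xi_{k-1}^\delta-\lambda_kA^*(Ax_k^\delta-y^\delta), \tag{2}$$

where $D_\xi f$ is the Bregman distance.

The classical reason for iterating is that it removes saturation. Let $X$ be a Hilbert space and $f=\frac12\|\cdot\|^2$. Ordinary Tikhonov regularization cannot converge faster than $\delta^{2/3}$, except in trivial cases [2]. Hanke and Groetsch [3] proved that (2), with geometric multipliers, attains $\delta^{2\nu/(2\nu+1)}$ whenever $x^\dagger-x_0\in R((A^*A)^\nu)$, for *every* $\nu>0$.

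For non-quadratic penalties, convergence of (2) was established in [4–6]. Machado, Margotti and Leitão [1], extending [7], introduced a *range-relaxed* choice of the multipliers, which prescribes a geometric decay of the residual. They proved convergence without rates, and tested the method with $L^p$ and $L^2+TV$ penalties and $L^2$ data. The rates known to us for (2) as $k\to\infty$ end at the benchmark $O(\delta)$ for the Bregman distance, which corresponds to $\delta^{1/2}$ in norm [8–10]; see [11] for Landweber-type methods. Higher rates are known for a single step [12,13], and for a fixed number of equal steps whose multiplier tends to infinity as $\delta\to0$ [14].

We ask how much of the Hanke–Groetsch theorem survives for the penalties used in [1].

### 1.1. *Main results: presentation and interpretation*

We say that a method has order $\theta$ if its error is $O(\delta^\theta)$.

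Theorem 4.3 shows that the range-relaxed method attains the Hilbert space orders between $1/2$ and $2/3$, provided the penalty can be linearized at the solution in the sense of assumption (A.4).

Theorems 5.1 and 6.1 show where the analogy ends. They concern $A=G^m$, where $G$ is, up to a constant factor, the benchmark operator of [1, Section 6.1]. In both theorems the solution is explicit, and the initial error is a small multiple of a singular vector of the linearized operator. All Hölder source conditions therefore hold. With $a=2m$, the orders in the $L^2$-norm are as follows.

| Penalty | Exact order of nIT | $m=1$ | $m\to\infty$ | Attained with a large first multiplier |
|---|---|---|---|---|
| $L^p$, $p\ne2$ | $\frac{4a+5}{6a+5}$ | $13/17$ | $2/3$ | $4/5$, in two steps |
| $L^2+TV$ | $\frac{2a+1}{4a+1}$ | $5/9$ | $1/2$ | $2/3$, in one step |

Every range-relaxed run attains the exact order. The matching lower bounds hold for *all* iterates of *all* multiplier sequences with $\lambda_1$ in a fixed compact subset of $(0,\infty)$. They cover geometric and constant multipliers, the range-relaxed rule, the adaptive rule of [1] with fixed starting values, and any stopping rule.

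Both lower bounds have the same cause. The early iterates add a nonlinear term to the source element, and this term is rough with respect to $A$. Its leading part has a fixed sign, so later iterates cannot cancel it. For smooth penalties it is a sum of squared boundary slopes. For $TV$ it is the slope that the iterates have had inside a plateau of the solution.

### 1.2. *Outline of the article*

Section 2 collects background material, and Section 3 contains the basic estimates for the method. The general rates are proved in Section 4. Sections 5 and 6 determine the exact orders for smooth penalties and for total variation. Section 7 contains concluding remarks.

## 2. Background material

Let $X$ be reflexive. Let $f:X\to(-\infty,\infty]$ be proper, lower semi-continuous and strictly convex, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. For each $\xi\in X^*$, the functional $f-\langle\xi,\cdot\rangle$ has a unique minimizer $\Phi(\xi)$, and $x=\Phi(\xi)$ if and only if $\xi\in\partial f(x)$. The map $\Phi$ is the Gâteaux derivative of the continuous convex conjugate $f^*$. Hence it is monotone and norm-to-weak continuous. For $\xi\in\partial f(x)$, the *Bregman distance* is

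$$D_\xi f(x',x)=f(x')-f(x)-\langle\xi,x'-x\rangle .$$

On a bounded interval, for integers $0\le i<l$, we use the Gagliardo–Nirenberg inequalities

$$\|z\|_{H^i}\le C\|z\|_{L^2}^{1-i/l}\|z\|_{H^l}^{i/l},\qquad \|z\|_{C^i}\le C\|z\|_{L^2}^{1-\frac{2i+1}{2l}}\|z\|_{H^l}^{\frac{2i+1}{2l}}. \tag{3}$$

Set $t_0=0$ and $t_k=\lambda_1+\dots+\lambda_k$. For nonnegative nonincreasing functions $p_1,p_2$, termwise comparison gives

$$\sum_{j=1}^k\lambda_j\,p_1(t_j)\,p_2(t_k-t_{j-1})\le\int_0^{t_k}p_1(t)\,p_2(t_k-t)\,dt. \tag{4}$$

The letters $C,c$ denote positive constants independent of $\delta$, $y^\delta$, $k$ and the multipliers. We write $\asymp$ for two-sided bounds with such constants. Throughout, $\delta$ is sufficiently small.

## 3. The nIT method

We make the following assumptions.

**(A.1)** $X$ is a reflexive real Banach space and $Y$ is a real Hilbert space.

**(A.2)** $f$ has the properties listed in Section 2.

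**(A.3)** $Ax^\dagger=y\ne Ax_0$, and $\xi_0=\xi^\dagger+A^*e_0$ for some $\xi^\dagger\in\partial f(x^\dagger)$ and $e_0\in Y$.

The last assumption is the benchmark source condition. We use the range-relaxed method with the two-sided interval of [1, Definition 4.7].

> **Algorithm 1.** Fix $\tau>1$ and $0<\eta_0\le\eta_1<1$, and write $r_k=\|Ax_k^\delta-y^\delta\|$. While $r_{k-1}>\tau\delta$, perform step (2) with any $\lambda_k$ for which
> $$\eta_0(r_{k-1}-\delta)\le r_k-\delta\le\eta_1(r_{k-1}-\delta).$$
> The stopping index is denoted by $k(\delta)$.

Admissible multipliers exist by the argument of [1, Lemmas 3.1 and 3.2]. Clearly $k(\delta)$ is finite, and $r_k>\delta$ for all $k\le k(\delta)$.

We work with the dual form of (2), which is a proximal point iteration [10,15]. For $e\in Y$ put

$$h(e)=\Phi(\xi^\dagger+A^*e)-x^\dagger,\qquad S(e)=\langle e,Ah(e)\rangle,$$

$$D(e)=D_{\xi^\dagger+A^*e}f\big(x^\dagger,x^\dagger+h(e)\big)=f^*(\xi^\dagger+A^*e)-f^*(\xi^\dagger)-\langle e,y\rangle .$$

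The function $D$ is convex with derivative $Ah$, so

$$0\le D(e)=\int_0^1S(se)\,\frac{ds}{s}\le S(e). \tag{5}$$

For arbitrary multipliers, $\xi_k^\delta=\xi^\dagger+A^*e_k^\delta$ and $x_k^\delta=x^\dagger+h(e_k^\delta)$, where

$$e_k^\delta=e_{k-1}^\delta-\lambda_k\big(Ah(e_k^\delta)+y-y^\delta\big),\qquad e_0^\delta=e_0. \tag{6}$$

A solution $(e_k)$ of this recursion with $y^\delta=y$, and with any starting vector, is called an *exact sequence*. Two sequences that we compare always have the same multipliers. The next lemma collects standard estimates.

**Lemma 3.1:** *For arbitrary multipliers the following hold.*

*(i) Let $e_k',e_k''$ solve the recursion (6) with data $y',y''$. Then*

$$\|e_k'-e_k''\|\le\|e_0'-e_0''\|+t_k\|y'-y''\|.$$

*If $e_0'=e_0''$, then also $\langle\xi_k'-\xi_k'',x_k'-x_k''\rangle\le t_k^2\|y'-y''\|^2/(4\lambda_k)$.*

*(ii) $D(e_{k-1}^\delta)-D(e_k^\delta)\ge\lambda_kr_k(r_k-\delta)$.*

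*(iii) Along an exact sequence, $\|e_k\|$ and $D(e_k)$ are nonincreasing, and*

$$t_kD(e_k)\le\sum_{j\le k}\lambda_jS(e_j)\le\tfrac12\|e_0\|^2 .$$

**Proof:** Subtract the two recursions and multiply by $d_k=e_k'-e_k''$. This gives

$$\|d_k\|^2+\lambda_k\langle\xi_k'-\xi_k'',x_k'-x_k''\rangle\le\big(\|d_{k-1}\|+\lambda_k\|y'-y''\|\big)\|d_k\|,$$

and (i) follows from the monotonicity of $\Phi$. By convexity, the difference in (ii) is at least $\lambda_k\langle Ax_k^\delta-y^\delta,Ax_k^\delta-y\rangle$, which proves (ii). For (iii), combine (ii) for $\delta=0$ with (5) and

$$\|e_{k-1}\|^2-\|e_k\|^2\ge2\langle e_{k-1}-e_k,e_k\rangle=2\lambda_kS(e_k). \tag{7}$$

∎

The next lemma converts an estimate in terms of the residual into a rate.

**Lemma 3.2:** *Let $0\le\beta<1$, $K_0,K_1\ge0$ and $n\le k(\delta)$. Suppose that a run of Algorithm 1 satisfies*

$$D(e_k^\delta)\le C_0r_k\big(K_0+K_1r_k^\beta+t_k\delta\big) \tag{8}$$

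*for $k<n$. Then $t_n\delta\le C(K_0+K_1\delta^\beta)$. If (8) holds for all $k\le k(\delta)$, then*

$$D(e_{k(\delta)}^\delta)\le C\delta(K_0+K_1\delta^\beta).$$

*The constant $C$ depends only on $C_0,\beta,\tau,\eta_0,\eta_1$.*

**Proof:** For $k<k(\delta)$ we have $r_{k+1}-\delta\ge\eta_0(1-1/\tau)r_k$. Lemma 3.1(ii) therefore gives

$$\lambda_{k+1}\le CD(e_k^\delta)/r_k^2. \tag{9}$$

Put $b_k=K_0+K_1\delta^\beta+t_k\delta$. By (8) and (9),

$$b_{k+1}\le\big(1+C(\delta/r_k)^{1-\beta}\big)b_k,\qquad k<n.$$

Since $r_k\ge\eta_1^{-(k(\delta)-1-k)}(\tau-1)\delta$, the sum of the numbers $(\delta/r_k)^{1-\beta}$ is bounded. Hence $b_n\le Cb_0$. The second assertion follows from (8) and $r_{k(\delta)}\le\tau\delta$. ∎

**Corollary 3.3:** *Every run of Algorithm 1 satisfies $\|e_k^\delta\|\le C\|e_0\|$ for $k\le k(\delta)$, and $D(e^\delta_{k(\delta)})\le C\|e_0\|\delta$. Moreover, $\Lambda^{-1}\le\lambda_1\le\Lambda$ for some $\Lambda$ independent of $\delta$ and of the run.*

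**Proof:** Since $r_k>\delta$,

$$S(e_k^\delta)\le2r_k\|e_k^\delta\|. \tag{10}$$

Comparison with the zero sequence gives $\|e_k^\delta\|\le\|e_0\|+t_k\delta$. Thus Lemma 3.2 applies with $K_0=\|e_0\|$ and $K_1=0$, and yields the first two bounds.

The upper bound on $\lambda_1$ is (9). Suppose that $\lambda_1\to0$ along a sequence of runs with $\delta\to0$. Then $\xi_1^\delta\to\xi_0$, so $x_1^\delta\rightharpoonup x_0$. It follows that $\|Ax_0-y\|\le\liminf r_1\le\eta_1\|Ax_0-y\|$, contradicting (A.3). ∎

## 4. Convergence rates beyond the benchmark

In this section we also assume that the problem can be linearized at $x^\dagger$.

**(A.4)** There are a Hilbert space $Z$, a bounded linear operator $T:Z\to Y$ and a map $\tilde h:Y\to Z$ with $Ah(e)=T\tilde h(e)$. For every $R>0$ there are $c_R,C_R>0$ such that, for $\|e\|\le R$,

$$S(e)\ge c_R\|T^*e\|^2,\qquad \|\tilde h(e)-T^*e\|\le C_R\|e\|\,\|T^*e\|.$$

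The *source condition of order* $\nu\ge1/2$ is

$$e_0\in R\big((TT^*)^{\nu-1/2}\big). \tag{11}$$

For the quadratic penalty one has $T=A$, and (11) is the classical Hölder condition.

**Example 4.1:** Let $X=L^p(\Omega)$, with $|\Omega|<\infty$ and $1<p<\infty$. Let $f(x)=\int_\Omega F(x)$ satisfy (A.2), with $F\in C^1(\mathbb R)$, and put $\varphi=(F')^{-1}$. Suppose that $A^*:Y\to L^\infty$ is bounded. Suppose also that $\xi^\dagger$ takes values in a compact set near which $\varphi\in C^2$ and $\varphi'>0$. For real $z$ in a bounded set we then have, pointwise,

$$z\big(\varphi(\xi^\dagger+z)-\varphi(\xi^\dagger)\big)\asymp z^2,\qquad |\varphi(\xi^\dagger+z)-\varphi(\xi^\dagger)-\varphi'(\xi^\dagger)z|\le Cz^2 .$$

Hence (A.4) holds with

$$Z=L^2,\qquad T^*e=\varphi'(\xi^\dagger)^{1/2}A^*e,\qquad \tilde h=\varphi'(\xi^\dagger)^{-1/2}h .$$

Moreover, $D(e)\asymp\|h(e)\|_{L^2}^2$ on bounded sets. For $F(x)=|x|^p/p$, the condition on $\xi^\dagger$ holds if $|x^\dagger|$ is bounded away from zero and infinity.

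The main step is to show that exact sequences preserve the source condition of order one. No smallness assumption is needed.

**Proposition 4.2:** *Assume (A.4). Let $(e_k)$ be an exact sequence with arbitrary multipliers, $e_0=Tu_0$ and $\|e_0\|\le R$. Put $u_k=u_{k-1}-\lambda_k\tilde h(e_k)$. Then $e_k=Tu_k$ and*

$$\|u_k\|+(1+t_k)\|T^*e_k\|\le C\|u_0\|,$$

*where $C$ depends only on $R,c_R,C_R$ and $\|T\|$.*

**Proof:** The identity $e_k=Tu_k$ follows from (6). Write $\tilde h_k=\tilde h(e_k)$ and $S_k=S(e_k)=\langle T^*e_k,\tilde h_k\rangle$. Since $\|e_k\|\le R$, (A.4) gives $S_k\asymp\|T^*e_k\|^2\asymp\|\tilde h_k\|^2$. From

$$\lambda_kS_k=\langle e_{k-1}-e_k,e_k\rangle\le\langle u_{k-1},T^*e_k\rangle$$

we obtain $\lambda_k\|\tilde h_k\|\le C\|u_{k-1}\|$, and so $\|u_k\|\le C\|u_{k-1}\|$. Next, $\langle u_k,T^*e_k\rangle=\|e_k\|^2$ and

$$2|\langle u_k,\tilde h_k-T^*e_k\rangle|\le\|e_k\|^2+CS_k\|u_{k-1}\|^2 .$$

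Expanding $\|u_{k-1}\|^2=\|u_k+\lambda_k\tilde h_k\|^2$ now yields

$$\|u_k\|^2+\lambda_k\|e_k\|^2+\lambda_k^2\|\tilde h_k\|^2\le(1+C\lambda_kS_k)\|u_{k-1}\|^2 .$$

By Lemma 3.1(iii), $\sum\lambda_kS_k\le R^2/2$. Consequently,

$$\sup_k\|u_k\|^2+\sum_k\lambda_k\|e_k\|^2+\sum_k\lambda_k^2S_k\le C\|u_0\|^2 .$$

Finally, the monotonicity of $D(e_k)$, (7) and summation by parts give

$$\tfrac12t_k^2D(e_k)\le\sum_{j\le k}(\lambda_j+t_{j-1})\lambda_jS_j\le\sum_{j\le k}\lambda_j^2S_j+\tfrac12\sum_{j<k}\lambda_j\|e_j\|^2\le C\|u_0\|^2 .$$

It remains to note that $D(e_k)\ge\frac12c_R\|T^*e_k\|^2$ by (5), and that $\|T^*e_k\|\le\|T\|^2\|u_k\|$. ∎

**Theorem 4.3 (Rates):** *Assume (A.1)–(A.4). Every run of Algorithm 1 satisfies*

$$D(e^\delta_{k(\delta)})\le C\delta\inf_{u\in Z}\Big(\|e_0-Tu\|+\|u\|^{2/3}\delta^{1/3}\Big).$$

*If (11) holds with $1/2\le\nu\le1$, then $D(e^\delta_{k(\delta)})=O(\delta^{4\nu/(2\nu+1)})$. In Example 4.1 this gives*

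$$\|x^\delta_{k(\delta)}-x^\dagger\|_{L^2}=O(\delta^{2\nu/(2\nu+1)}).$$

**Proof:** Fix $u$ and put $K_0=\|e_0-Tu\|$. By Corollary 3.3 we may assume $K_0\le\|e_0\|$. Let $(Tu_k)$ be the exact sequence starting at $Tu$. Proposition 4.2 and Lemma 3.1(i) give

$$\|u_k\|\le C\|u\|,\qquad\|e_k^\delta-Tu_k\|\le K_0+t_k\delta .$$

The number $E=\|e_k^\delta\|$ is bounded by Corollary 3.3. By (A.4) and (10),

$$E^2\le\langle u_k,T^*e_k^\delta\rangle+(K_0+t_k\delta)E\le C\|u\|(r_kE)^{1/2}+(K_0+t_k\delta)E .$$

Thus $E\le C(K_0+\|u\|^{2/3}r_k^{1/3}+t_k\delta)$. In view of (10), Lemma 3.2 applies with $\beta=1/3$ and proves the first assertion.

Under (11), truncating the spectrum of $TT^*$ at $\alpha>0$ provides $u$ with $\|e_0-Tu\|\le C\alpha^{\nu-1/2}$ and $\|u\|\le C\alpha^{\nu-1}$. Take $\alpha=\delta^{2/(2\nu+1)}$. ∎

## 5. Saturation for smooth penalties

From now on $Y=L^2(0,1)$, and $\|\cdot\|$ is the $L^2$-norm. Let $G$ be the inverse of $-d^2/ds^2$ with Dirichlet boundary conditions. Fix $m\in\mathbb N$ and put

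$$A=G^m,\qquad a=2m .$$

The operator $A$ has a bounded symmetric kernel, so we also write $A$ for $A^*$. It satisfies

$$A\psi_n=\sigma_n\psi_n,\qquad \psi_n(s)=\sqrt2\sin(\pi ns),\qquad\sigma_n=(\pi n)^{-a}.$$

Moreover, $\|Ae\|_{H^a}\asymp\|e\|$ and $\|A^2u\|_{H^{2a}}\asymp\|u\|$. The function $z=A^2u$ satisfies $z^{(2a)}=u$, and its derivatives of even order less than $2a$ vanish at $0$ and $1$.

Let $X=L^p(0,1)$, $1<p<\infty$, and let $f=\int F$ satisfy (A.2), with $F\in C^1(\mathbb R)$. Assume that $F$ is of class $C^5$ near a point $\bar x$, and that

$$F''(\bar x)>0,\qquad F'''(\bar x)\ne0 .$$

Every non-quadratic $C^5$ integrand with $F''>0$ has such a point. For $F(x)=|x|^p/p$ with $p\ne2$, one can take $\bar x=1$.

**Theorem 5.1 (Exact order for smooth penalties):** *Let $x^\dagger\equiv\bar x$ and $\xi_0=F'(\bar x)+\varepsilon\psi_1$, where $\varepsilon>0$ is fixed and sufficiently small. Then (A.4) holds, and (11) holds for every $\nu$. Put $\theta=\frac{4a+5}{6a+5}$.*

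*(a) Every run of Algorithm 1 satisfies $\|x^\delta_{k(\delta)}-x^\dagger\|\le C\delta^\theta$.*

*(b) There are data $y^\delta$ satisfying (1) with the following property. For each $\Lambda\ge1$ there are $c_\Lambda,\delta_\Lambda>0$ such that, for $\delta\le\delta_\Lambda$ and all multiplier sequences with $\Lambda^{-1}\le\lambda_1\le\Lambda$,*

$$\inf_k\|x_k^\delta-x^\dagger\|\ge c_\Lambda\delta^\theta .$$

*(c) If $\lambda_1=\lambda_2=\delta^{-2/5}$, then $\|x_2^\delta-x^\dagger\|\le C\delta^{4/5}$ for all data satisfying (1).*

Multiplying $f$, the subgradients and the multipliers by a common positive constant does not change the iterates. We may therefore assume $F''(\bar x)=1$ and write

$$\varphi(\xi^\dagger+z)=\bar x+z+N(z),\qquad N(0)=N'(0)=0,\qquad\kappa:=N''(0)\ne0 .$$

Example 4.1 applies with $T=A$, and $e_0=\varepsilon\psi_1/\sigma_1$ is an eigenvector of $TT^*$. The next lemma measures how far $N(z)$ is from satisfying the boundary conditions of $R(A^2)$. Boundary incompatibilities of this kind are a familiar cause of order reduction in time stepping [16].

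**Lemma 5.2:** *There is $\rho>0$ such that, for $z\in H^4\cap H_0^1$ with $\|z\|_{H^2}\le\rho$ and all $n\ge1$,*

$$|\langle N(z),\psi_n\rangle|\le Cn^{-3}\|z\|^{5/4}\|z\|_{H^4}^{3/4}, \tag{12}$$

$$\Big|\langle N(z),\psi_n\rangle+\frac{\sqrt2\,\kappa}{(\pi n)^3}\big(z'(0)^2-(-1)^nz'(1)^2\big)\Big|\le Cn^{-4}\|z\|\,\|z\|_{H^4}. \tag{13}$$

**Proof:** Put $v=N(z)$. At both endpoints, $v=0$ and $v''=\kappa z'^2$. Three integrations by parts give

$$\langle v,\psi_n\rangle=-\frac{\sqrt2}{(\pi n)^3}\Big(v''(0)-(-1)^nv''(1)+\int_0^1v'''(s)\cos(\pi ns)\,ds\Big).$$

For small $\rho$, the function $N$ is $C^4$ on the range of $z$, the derivative $z'$ is bounded, and $|N'(z)|\le C|z|$. The chain rule and (3) therefore yield, for $l=3,4$,

$$\|v\|_{W^{l,1}}\le C\sum_{i=0}^l\|z\|_{H^i}\|z\|_{H^{l-i}}\le C\|z\|^{2-l/4}\|z\|_{H^4}^{l/4}.$$

The case $l=3$ proves (12). One more integration by parts and the case $l=4$ prove (13). ∎

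**Proof of Theorem 5.1:** Let $(e_k)$ be the exact sequence starting at $e_0$, and put $z_k=Ae_k=A^2u_k$. Proposition 4.2 gives, with $C$ independent of $\varepsilon$,

$$\|z_k\|_{H^4}+(1+t_k)\|z_k\|\le C\varepsilon. \tag{14}$$

In particular, Lemma 5.2 applies to $z_k$. The recursion for $u_k$ reads

$$u_k=(I+\lambda_kA^2)^{-1}\big(u_{k-1}-\lambda_kN(z_k)\big),\qquad u_0=\varepsilon\sigma_1^{-2}\psi_1. \tag{15}$$

*Step 1: proof of (a).* By (12), (14), (15) and (4),

$$|\langle u_k,\psi_n\rangle|\le Cn^{-3}\Big(1+\sum_j\lambda_j(1+t_j)^{-5/4}\Big)\le Cn^{-3}.$$

For $K\ge1$, let $P_K$ be the orthogonal projection onto the span of the $\psi_n$ with $n\le K$. Then $\|(I-P_K)e_k\|\le CK^{-a-5/2}$.

Put $e=e_k^\delta$ and $E=\|e\|$, which is bounded by Corollary 3.3. Since $h(e)=Ae+N(Ae)$,

$$P_Ke=A^{-2}P_KAh(e)-A^{-1}P_KN(Ae).$$

Here $\|Ah(e)\|\le2r_k$. By (A.4) and (10), $\|N(Ae)\|\le CE\|Ae\|\le CEr_k^{1/2}$. Since $\|e-e_k\|\le t_k\delta$, we obtain

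$$E\le C\big(K^{2a}r_k+K^ar_k^{1/2}E+K^{-a-5/2}\big)+t_k\delta .$$

If $r_k$ is below a fixed threshold, take $K=r_k^{-2/(6a+5)}$. The middle term can then be absorbed, and

$$E\le C(r_k^\beta+t_k\delta),\qquad\beta=\frac{2a+5}{6a+5}=2\theta-1 .$$

Above the threshold, this holds because $E$ is bounded. Now (10) and Lemma 3.2 give $D(e^\delta_{k(\delta)})\le C\delta^{2\theta}$, which is (a).

*Step 2: the first iterate.* By (15),

$$z_1-\frac{\varepsilon\psi_1}{1+\lambda_1\sigma_1^2}=-\lambda_1A^2(I+\lambda_1A^2)^{-1}N(z_1).$$

The operator on the right is a contraction on $H^2\cap H_0^1$ for the norm $\|z''\|$. Also,

$$\|(N(z_1))''\|\le C\|z_1''\|^2\le C\varepsilon\|z_1''\|.$$

Thus $z_1$ equals $\varepsilon\psi_1/(1+\lambda_1\sigma_1^2)$ up to a relative $H^2$-error $O(\varepsilon)$, uniformly in $\lambda_1$. For small $\varepsilon$,

$$z_1'(0)\ge\frac{\varepsilon}{1+\lambda_1\sigma_1^2}. \tag{16}$$

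*Step 3: proof of (b).* For a large integer $n$, let $b=n^{-2a}$ and let $I_n$ be the set of odd integers in $[n,2n]$. Define

$$w=\operatorname{sign}(\kappa)\,bn^{-3}\sum_{l\in I_n}\psi_l,\qquad\tilde x=\varphi(\xi^\dagger+w),\qquad y^\delta=A\tilde x .$$

Then $\|w\|\le Cbn^{-5/2}$, $\|w\|_\infty\le Cbn^{-2}$ and $\|A^{-2}w\|\le Cn^{-5/2}$. Moreover,

$$\|y^\delta-y\|\le\|Aw\|+C\|w\|_\infty\|w\|\le C_1n^{-3a-5/2}.$$

Choose the least $n$ for which the right-hand side is at most $\delta$. Then $bn^{-5/2}\asymp\delta^\theta$.

The data $y^\delta$ are exact for $\tilde x$, and Example 4.1 applies to $\tilde x$ with constants independent of $n$. By Proposition 4.2, the functions $\tilde z_j=\xi_j^\delta-\xi^\dagger-w$ satisfy (14) for large $n$. By Lemma 3.1(i),

$$\|\tilde z_1-z_1\|_{H^2}\le C\Lambda\delta+\|w\|_{H^2}.$$

Hence (16) gives $\tilde z_1'(0)\ge c_\Lambda$ for small $\delta$.

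Put $v_k=\xi_k^\delta-\xi^\dagger$ and $M_j=N(w+\tilde z_j)-N(w)$. Then

$$v_k=v_{k-1}-\lambda_kA^2(v_k-w+M_k).$$

Fix $k\ge1$ and $l\in I_n$. Since $\langle v_0,\psi_l\rangle=0$,

$$\langle v_k,\psi_l\rangle=\sum_{j=1}^k\alpha_j\langle w-M_j,\psi_l\rangle,\qquad\alpha_j=\lambda_j\sigma_l^2\prod_{i=j}^k(1+\lambda_i\sigma_l^2)^{-1}. \tag{17}$$

Pointwise, $|M_j-N(\tilde z_j)|\le C|w||\tilde z_j|$. As $l$ is odd and $\|w\|\le Cn^{-4}$, (13) and (14) imply

$$\operatorname{sign}(\kappa)\langle w-M_j,\psi_l\rangle\ge bn^{-3}+cn^{-3}\tilde z_j'(0)^2-\frac{Cn^{-4}}{1+t_j}. \tag{18}$$

Let $\Pi=\prod_{i=1}^k(1+\lambda_i\sigma_l^2)^{-1}$. The weights in (17) satisfy

$$\sum_j\alpha_j=1-\Pi,\qquad\alpha_1=\lambda_1\sigma_l^2\,\Pi,\qquad0\le\alpha_j\le\lambda_j\sigma_l^2,$$

and $\sigma_l^2\asymp b$. Treating the indices with $t_j\le1/b$ and $t_j>1/b$ separately, we find

$$\sum_j\frac{\alpha_j}{1+t_j}\le\sigma_l^2\log(1+1/b)+b\le Cb\log n .$$

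Insert (18) into (17) and discard the squared slopes with $j\ge2$. This gives

$$\operatorname{sign}(\kappa)\langle v_k,\psi_l\rangle\ge bn^{-3}\big((1-\Pi)+c_\Lambda\Pi\big)-Cbn^{-4}\log n .$$

For large $n$, the right-hand side is at least $c_\Lambda'bn^{-3}$, whatever the value of $\Pi\in(0,1)$. Summing the squares over $l\in I_n$ yields $\|v_k\|\ge c_\Lambda''bn^{-5/2}$. Since $|x_k^\delta-x^\dagger|\asymp|v_k|$, this proves (b) for $k\ge1$. The case $k=0$ is clear.

*Step 4: proof of (c).* Let $\lambda_1=\lambda_2=\lambda$. By (14),

$$\lambda\|N(z_1)\|\le C\lambda\|z_1\|\,\|z_1\|_\infty\le C\varepsilon\|u_1\|.$$

For small $\varepsilon$, (15) therefore gives $\|u_1\|\le C/\lambda$. Proposition 4.2, restarted at $u_1$, gives $\|x_2-x^\dagger\|\le C\lambda^{-2}$.

Now let $\lambda=\delta^{-2/5}$. Then $\|e_2^\delta\|\le\|e_0\|+2\lambda\delta$ is small, so $\xi_2$ and $\xi_2^\delta$ take values in an interval on which $\varphi$ is Lipschitz. Lemma 3.1(i) yields $\|x_2^\delta-x_2\|^2\le C\lambda\delta^2$. Both contributions to the error are $O(\delta^{4/5})$. ∎

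## 6. Loss of order for total variation

We keep $A=G^m$ and take

$$X=L^2(0,1),\qquad f(x)=\tfrac12\|x\|^2+TV(x).$$

Let $\xi^\dagger(s)=32(s-\frac12)$, and let $x^\dagger$ be its truncation to $[-8,8]$. Thus $x^\dagger$ is a ramp between the plateaus $J_-=(0,\frac14)$ and $J_+=(\frac34,1)$.

Let $Z\subset L^2$ consist of the functions that are constant on $J_-$ and on $J_+$. The orthogonal projection $P$ onto $Z$ averages over each plateau. Put $T=A|_Z$, so that $T^*=PA$. Lemma 6.2 will show that $\xi^\dagger\in\partial f(x^\dagger)$ and that $h(e)=T^*e+o(\|T^*e\|)$ as $e\to0$. Thus $T$ is again the linearized operator, and we use it in (11).

For a continuous function $z$, denote the jump of $Pz$ at $\frac14$ by

$$\ell(z)=z(\tfrac14)-4\int_{J_-}z .$$

The bounded functional $g\mapsto\ell(Ag)$ vanishes on the kernel of $T^*$, and it is nonzero at $\psi_1$. Since $TT^*$ is compact, there is a unit vector $g_0$ with

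$$TT^*g_0=\sigma^2g_0,\qquad\sigma>0,\qquad\ell(Ag_0)>0 .$$

**Theorem 6.1 (Exact order for total variation):** *Let $\xi_0=\xi^\dagger+\varepsilon Ag_0$, where $\varepsilon>0$ is fixed and sufficiently small. Then (11) holds for every $\nu$. Put $\theta=\frac{2a+1}{4a+1}$.*

*(a) Every run of Algorithm 1 satisfies $\|x^\delta_{k(\delta)}-x^\dagger\|\le C\delta^\theta$.*

*(b) Assertion (b) of Theorem 5.1 holds for this problem and this $\theta$.*

*(c) If $\lambda_1=\delta^{-2/3}$, then $\|x_1^\delta-x^\dagger\|\le C\delta^{2/3}$ for all data satisfying (1).*

The proof needs three auxiliary results. In this section we write

$$N(z)=\Phi(\xi^\dagger+z)-x^\dagger-Pz .$$

Part (i) below is the well-known form of one-dimensional $TV$ denoising for monotone data.

**Lemma 6.2:** *Let $\|z\|_{C^1}\le\rho\le1$, and put $\xi=\xi^\dagger+z$ and $\omega=\|Pz\|_\infty$.*

*(i) $\Phi(\xi)$ is the truncation of the increasing function $\xi$ to $[\xi(s_-),\xi(s_+)]$. The points $s_-<\frac38$ and $s_+>\frac58$ depend only on the values of $z$ outside $(\frac38,\frac58)$. If $\ell(z)>0$, then $\frac14-s_-\ge c\,\ell(z)$.*

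*(ii) $\|N(z)\|_{L^2(J)}\le C\rho^{1/2}\|Pz\|_{L^2(J)}$ for $J=(0,\frac38)$ and for $J=(0,1)$.*

*(iii) $|\langle N(z),\zeta\rangle|\le C\big(\omega^2\|P\zeta\|_\infty+\omega^3\|\zeta'\|_\infty\big)$ for all $\zeta\in C^1[0,1]$.*

**Proof:** The function $\Psi(s)=\int_0^s(\xi(s)-\xi(t))\,dt$ has derivative $s\xi'(s)\in[31s,33s]$. Hence $\Psi(s_-)=1$ for a unique $s_-$, which lies in $(0.24,0.26)$. Define $s_+$ symmetrically, and let $x$ be the truncation described in (i).

The primitive $V(s)=\int_0^s(x-\xi)$ takes values in $[0,1]$. It vanishes at both endpoints and equals $1$ on $[s_-,s_+]$. Therefore $\langle-V',v\rangle\le TV(v)$ for all $v$, with equality at $v=x$. This shows that $\xi-x\in\partial TV(x)$, that is, $x=\Phi(\xi)$.

Since $\Psi(\frac14)=1+\ell(z)/4$, the number $\frac14-s_-$ has the sign of $\ell(z)$ and comparable size. This proves (i).

Let $\bar z$ be the mean of $z$ over $J_-$, and put $\omega_-=\max(|\bar z|,|z(\frac14)|)\le\omega$. Then $|s_--\frac14|\le C\omega_-$. We have

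$$\int_{J_-}\big(\xi(s_-)-\xi\big)=1+O(\omega_-^2),\qquad\int_{J_-}(-8-\xi^\dagger)=1 .$$

Subtraction shows that $\gamma=\xi(s_-)+8-\bar z$ is $O(\omega_-^2)$. On $(0,\frac12)$,

$$N(z)=\gamma\mathbf 1_{J_-}+N^\flat,$$

where $N^\flat$ is supported between $s_-$ and $\frac14$, and there $|N^\flat|=|\xi-\xi(s_-)|\le C\omega_-$. The first summand belongs to $Z$. On the support of $N^\flat$ we have $|\zeta|\le\|P\zeta\|_\infty+C\omega\|\zeta'\|_\infty$. Together with the symmetric estimates on $(\frac12,1)$, this proves (iii).

The decomposition also gives $\|N(z)\|^2_{L^2(0,1/2)}\le C\omega_-^3$. If $\omega_-=|\bar z|$, then $\|Pz\|^2_{L^2(J_-)}=\omega_-^2/4$. Otherwise, $|z|\ge\omega_-/2$ on $(\frac14,\frac14+\frac{\omega_-}{8\rho})$. In both cases $\|Pz\|^2_{L^2(0,3/8)}\ge c\,\omega_-^3/\rho$. This and its symmetric counterpart prove (ii). ∎

Fix $\rho$ so that the factor $C\rho^{1/2}$ in (ii) is at most $\frac12$. Since $\|Ae\|_{C^1}\le C\|e\|$, there is $\rho_0>0$ such that the lemma applies to $z=Ae$ whenever $\|e\|\le\rho_0$. For such $e$,

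$$\tfrac12\|T^*e\|_{L^2(J)}\le\|h(e)\|_{L^2(J)}\le\tfrac32\|T^*e\|_{L^2(J)},\qquad J=(0,\tfrac38)\ \text{or}\ (0,1). \tag{19}$$

Let $Y_0$ be the closure of $R(T)$, and let $Q$ be the orthogonal projection onto $Y_0$. Put

$$\chi=\frac1{2a}\le\frac14,\qquad\mu=\frac{1+\chi}2,\qquad\mathcal P=\operatorname{span}\{s,s^3,\dots,s^{2a-1},s^{2a}\}.$$

The space $\mathcal P$ has dimension $a+1$. For $q\in\mathcal P\setminus\{0\}$, the primitive $\int_0^sq$ contains at most $a+1$ monomials. By Descartes' rule of signs, it has at most $a$ positive zeros, counted with multiplicity.

**Lemma 6.3:** *The following estimates hold:*

$$\|T^*g\|_\infty\le C\|T^*g\|^{1-\chi}\|g\|^\chi\qquad(g\in Y), \tag{20}$$

$$\|(Ag)'\|_\infty\le C\|T^*g\|^\chi\|g\|^{1-\chi}\qquad(g\in Y_0). \tag{21}$$

**Proof:** On $[\frac14,\frac34]$ we have $T^*g=Ag$. There, (3) with $l=a$ gives (20), and bounds $\|Ag\|_{C^{a-1}}$ by the right-hand side of (21). On the plateaus $T^*g$ is constant, so (20) holds there too.

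For $v\in Z$, the restriction of $A^2v$ to $J_-$ lies in $\mathcal P$. By closure, so does the restriction of $Ag$ for $g\in Y_0$. The map

$$q\mapsto\Big(\int_{J_-}q,\ q(\tfrac14),\dots,q^{(a-1)}(\tfrac14)\Big)$$

is injective on $\mathcal P$, because the primitive of an element of its kernel has a zero of order $a+1$ at $\frac14$. Since $Ag\in C^{a-1}[0,1]$, it follows that

$$\|Ag\|_{C^1(J_-)}\le C\big(\|T^*g\|+\|Ag\|_{C^{a-1}[1/4,3/4]}\big).$$

The same argument applies on $J_+$. ∎

Put $R_{jk}=\prod_{i=j}^k(I+\lambda_iTT^*)^{-1}$. The linearized iteration is $R_{1k}e_0$, and we now estimate the deviation from it.

**Proposition 6.4:** *Let $(e_k)$ be an exact sequence with arbitrary multipliers and any starting vector satisfying $\|e_0\|\le\rho_0$. Then $d_k=e_k-R_{1k}e_0$ satisfies*

$$|\langle d_k,g\rangle|\le C\|T^*g\|^\chi\|g\|^{1-\chi}\qquad(g\in Y_0), \tag{22}$$

$$\|T^*d_k\|\le Ct_k^{-\mu}, \tag{23}$$

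$$\|T^*d_1\|_\infty\le C\|e_0\|\,\|T^*e_1\|_\infty. \tag{24}$$

**Proof:** Put $\omega_j=\|T^*e_j\|_\infty$. Since $D(e)\ge\frac12\|h(e)\|^2$, Lemma 3.1(iii), (19) and (20) give

$$\omega_j\le C\|e_0\|(1+t_j)^{-(1-\chi)/2}\le C\|e_0\|(1+t_j)^{-3/8}. \tag{25}$$

In particular, $\omega_j^2\le Ct_j^{-1/2-\chi}$ and $\omega_j^3\le C(1+t_j)^{-9/8}$.

As $Ah(e)=TT^*e+AN(Ae)$, recursion (6) gives

$$d_k=-\sum_{j\le k}\lambda_jR_{jk}AN(Ae_j).$$

For $g\in Y_0$, set $g_j=R_{jk}g\in Y_0$. Lemmas 6.2(iii) and 6.3 yield

$$|\langle d_k,g\rangle|\le C\sum_{j\le k}\lambda_j\Big(\omega_j^2\|T^*g_j\|^{1-\chi}\|g_j\|^\chi+\omega_j^3\|T^*g_j\|^\chi\|g_j\|^{1-\chi}\Big). \tag{26}$$

Let $\Delta_j=t_k-t_{j-1}$. Since $\prod_{i=j}^k(1+\lambda_i\alpha)\ge1+\Delta_j\alpha$ for $\alpha\ge0$, the spectral theorem gives

$$\|g_j\|\le\|g\|,\qquad\|T^*g_j\|\le\|T^*g\|,\qquad\|T^*R_{jk}\|\le\Delta_j^{-1/2},\qquad\|T^*R_{jk}T\|\le\Delta_j^{-1}. \tag{27}$$

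Hence the right-hand side of (26) is at most

$$C\|T^*g\|^\chi\|g\|^{1-\chi}\sum_{j\le k}\lambda_j\big(\omega_j^2\Delta_j^{-1/2+\chi}+\omega_j^3\big).$$

By (4), the sum is bounded by a multiple of

$$\int_0^{t_k}t^{-1/2-\chi}(t_k-t)^{-1/2+\chi}\,dt+\int_0^\infty(1+t)^{-9/8}\,dt,$$

which is a finite constant. This proves (22).

Now take $g=Tv$ with $v\in Z$ and $\|v\|=1$. Then (26) and (27) give

$$\|T^*d_k\|\le C\sum_{j\le k}\lambda_j\big(\omega_j^2\Delta_j^{-1+\chi/2}+\omega_j^3\Delta_j^{-\mu}\big). \tag{28}$$

By (4), this is bounded by a multiple of

$$\int_0^{t_k}t^{-1/2-\chi}(t_k-t)^{-1+\chi/2}\,dt+\int_0^{t_k}(1+t)^{-9/8}(t_k-t)^{-\mu}\,dt .$$

The first integral equals $Ct_k^{-\mu}$. Splitting the second at $t_k/2$ gives the same bound. This proves (23).

For $k=1$, put $M=\omega_1^2\lambda_1^\chi+\omega_1^3\lambda_1^{1/2}$. From (26)–(28),

$$\|Qd_1\|\le C\lambda_1^{(1-\chi)/2}M,\qquad\|T^*d_1\|\le C\lambda_1^{-\chi/2}M .$$

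Applying (20) to $Qd_1$, we obtain $\|T^*d_1\|_\infty\le CM$. By (25), $M\le C\|e_0\|\omega_1$, which proves (24). ∎

**Proof of Theorem 6.1:** Here $e_0=\varepsilon g_0$, and we take $2\varepsilon\le\rho_0$. Write $e_0=Tu_0$ with $u_0\in Z$.

*Step 1: the first iterate, and proof of (c).* We have $R_{11}e_0=\varepsilon g_0/(1+\lambda_1\sigma^2)$. By (24), $T^*e_1$ equals $T^*R_{11}e_0$ up to a relative $L^\infty$-error $O(\varepsilon)$, uniformly in $\lambda_1$. For small $\varepsilon$ it follows that

$$\|T^*e_1\|_\infty\le\frac{C}{1+\lambda_1},\qquad\ell(Ae_1)\ge\frac{\varepsilon\,\ell(Ag_0)}{2(1+\lambda_1\sigma^2)}. \tag{29}$$

By (19), Lemma 3.1(i) and the strong convexity of $f$,

$$\|x_1^\delta-x^\dagger\|\le C\lambda_1^{-1}+\tfrac12\lambda_1^{1/2}\delta .$$

This proves (c).

*Step 2: proof of (a).* Suppose that $k\le k(\delta)$ and $t_k\delta\le\varepsilon$. Put $e=e_k^\delta$ and $E=\|Qe\|$. Then $\|e\|\le\rho_0$. Since $T^*(e-Qe)=0$, (19) shows that $\xi^\dagger+A(e-Qe)\in\partial f(x^\dagger)$. Bounding $D(e)$ by the symmetric Bregman distance for this subgradient gives

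$$\tfrac12\|h(e)\|^2\le D(e)\le\langle Qe,Ah(e)\rangle\le2r_kE .$$

In particular, $\|T^*Qe\|=\|T^*e\|\le4(r_kE)^{1/2}$.

Since $|\langle R_{1k}e_0,g\rangle|\le\|u_0\|\|T^*g\|$, estimate (22) remains true with $e_k$ in place of $d_k$. Taking $g=Qe$ and using $\|e-e_k\|\le t_k\delta$, we get

$$E^2\le C(r_kE)^{\chi/2}E^{1-\chi}+t_k\delta E .$$

Therefore

$$E\le C(r_k^\beta+t_k\delta),\qquad\beta=\frac{\chi}{2+\chi}=\frac1{4a+1}=2\theta-1 .$$

Thus (8) holds, with $K_0=0$ and $K_1=1$, as long as $t_k\delta\le\varepsilon$. If $k<k(\delta)$, Lemma 3.2 then gives $t_{k+1}\delta\le C\delta^\beta\le\varepsilon$ for small $\delta$. By induction, (8) holds for all $k\le k(\delta)$, and (a) follows.

*Step 3: the data in (b).* Fix $\vartheta\in C_c^\infty(-1,1)$ with unit $L^2$-norm, and define $n>8$ by $\delta=n^{-2a-1/2}$. Put

$$y^\delta(s)=y(s)+n^{-2a}\vartheta\big(n(s-\tfrac12)\big),\qquad w=A^{-1}(y^\delta-y).$$

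Then $\|y^\delta-y\|=\delta$. On compactly supported functions, $A^{-1}$ is a differential operator of order $a$. Hence $w$ is supported in $(\frac38,\frac58)$, and

$$\|w\|\asymp n^{-a-1/2}=\delta^\theta,\qquad\|A^{-1}w\|\asymp n^{-1/2},\qquad\|A^{-2}w\|\asymp n^{a-1/2}.$$

Let $(\hat e_k)$ be the exact sequence starting at $\hat e_0=e_0-A^{-1}w$. Put $\hat z_k=A\hat e_k$ and $\hat x_k=x^\dagger+h(\hat e_k)$. For large $n$, Lemma 6.2(i) gives $\Phi(\xi^\dagger+\hat z_k+w)=\hat x_k+w$. Hence $\hat e_k+A^{-1}w$ solves (6), whose solution is unique by Lemma 3.1(i). Consequently,

$$x_k^\delta-x^\dagger=h(\hat e_k)+w. \tag{30}$$

Since $A^{-2}w\in Z$, (27) yields

$$\|T^*R_{1k}A^{-1}w\|\le C\min\big(t_k^{-1/2}n^{-1/2},\ t_k^{-1}n^{a-1/2}\big)\le Ct_k^{-\mu}.$$

The last step takes the geometric mean with weights $1-\chi$ and $\chi$. Also $\|T^*R_{1k}e_0\|\le C/(1+t_k)$. By (23) and (19),

$$\|h(\hat e_k)\|\le Ct_k^{-\mu}. \tag{31}$$

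Because $2a\mu=a+\frac12$, there is a constant $K$ such that $\|x_k^\delta-x^\dagger\|\ge\|w\|/2$ whenever $t_k\ge Kn^{2a}$. This proves (b) for those $k$.

*Step 4: the remaining iterates.* The case $k=0$ is clear, so let $k\ge1$ and $t_k\le Kn^{2a}$. We have $\hat z_k=A^2\hat u_k$, where

$$\hat u_k=u_0-A^{-2}w-\sum_{j\le k}\lambda_j(\hat x_j-x^\dagger).$$

By (31) and (4),

$$\|\hat u_k\|\le C\big(n^{a-1/2}+t_k^{1-\mu}\big)\le Cn^{2a(1-\mu)}. \tag{32}$$

Choose $q\in\mathcal P\setminus\{0\}$ with $\int_{J_-}q=0$ and $q^{(i)}(\frac14)=0$ for $i\le a-2$. This is possible because these are only $a$ linear conditions. The primitive $q_1(s)=\int_0^sq$ has a zero of order at least $a$ at $\frac14$, and hence no other positive zero. We may assume that $q_1>0$ on $J_-$.

On $J_-$, the functions $u_0$ and $x^\dagger$ are constant and $A^{-2}w$ vanishes. Every $\hat x_j$ is Lipschitz and nondecreasing. Therefore

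$$\int_{J_-}q\,\hat u_k=\sum_{j\le k}\lambda_j\int_{J_-}q_1\hat x_j'\ge\lambda_1\int_{J_-}q_1\hat x_1'\ge c_\Lambda. \tag{33}$$

To justify the last inequality, note that $\|\hat e_1-e_1\|\le\|A^{-1}w\|\to0$. Thus (29) gives $\ell(\hat z_1)\ge c_\Lambda$ for small $\delta$. By Lemma 6.2(i), $\hat x_1'\ge31$ on an interval $(s_-,\frac14)$ whose length is bounded below.

On the other hand, $\hat u_k=\hat z_k^{(2a)}$, so

$$\int_{J_-}q\,\hat u_k=\sum_{i=0}^{2a-1}(-1)^i\Big[q^{(i)}\hat z_k^{(2a-1-i)}\Big]_0^{1/4}+\int_{J_-}q^{(2a)}\hat z_k .$$

All boundary terms at $0$ vanish, since each contains a derivative of even order less than $2a$. At $\frac14$, only derivatives of $\hat z_k$ of order at most $a$ remain. Finally, $q^{(2a)}$ is constant, so the last integral is a multiple of the mean of $\hat z_k$ over $J_-$.

Apply (3) on $(\frac14,\frac38)$ with $i=a$ and $l=2a$. The exponent there is $(2a+1)/(4a)=\mu$, and (33) gives

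$$c_\Lambda\le C\|P\hat z_k\|_{L^2(0,3/8)}^{1-\mu}\|\hat u_k\|^\mu .$$

By (32), $\|P\hat z_k\|_{L^2(0,3/8)}\ge c_\Lambda'n^{-2a\mu}=c_\Lambda'\delta^\theta$. Since $w=0$ on $(0,\frac38)$, (19) and (30) complete the proof of (b). ∎

**Corollary 6.5 (Qualification):**

*(i) Let $f=\frac1p\|\cdot\|_{L^p}^p$ with $1<p<\infty$ and $p\ne2$. For the problems of Example 4.1, Algorithm 1 has order $2/3$ in $L^2$ if (11) holds with $\nu=1$.*

*(ii) Let $f=\frac12\|\cdot\|^2+TV$ on $L^2(0,1)$. Under (A.1) and (A.3), Algorithm 1 has order $1/2$.*

*In each case, every larger order fails for some problem of the stated class that satisfies (11) for all $\nu$. The failure persists for every stopping rule and every choice of multipliers with $\lambda_1$ in a fixed compact subset of $(0,\infty)$.*

**Proof:** The positive assertions follow from Theorem 4.3 and Corollary 3.3. For the negative ones, take $m$ large in Theorems 5.1(b) and 6.1(b). These apply to Algorithm 1 by Corollary 3.3. ∎

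## 7. Conclusions

For the penalties used in [1], the nIT method does not have the unlimited qualification of its Hilbert space counterpart. With Hilbert data spaces and a first multiplier bounded above and below, the best order that Hölder source conditions guarantee is $2/3$ for the $L^p$ problems of Example 4.1, $p\neq2$. For the $L^2+TV$ penalty on an interval it is $1/2$.

On the two model problems, the range-relaxed rule is order optimal among all rules with such a first multiplier. No strategy for the later multipliers improves the order, but a first multiplier that grows as $\delta\to0$ does.

The lower bounds concern specific problems and do not exclude faster convergence on others. Theorem 4.3 does not settle the $L^p$ case for solutions that vanish on part of the domain, and we leave the exact order for such solutions open.
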